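# A Sharp Cyclic Small Phase Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sectorial phase bounds the eigenvalue arguments of a product of two matrices, and the larger segmental phase does so for any number of matrices. This paper finds the shortest phase for exactly $m$ matrices. We introduce a $p$-phase, $p\ge2$, for sectorial matrices whose segmental phase has length at most $2\pi/p$. It interpolates between the two known phases and obeys a Hölder-type product bound whenever $\sum_k1/p_k=1$. On matrices whose segmental phase is shorter than $2\pi/m$, the $m$-phase is the shortest unitarily invariant phase that bounds products of $m$ factors. We then show that, for invertible matrices, angular scaling of the segmental phase becomes necessary and sufficient for robustness to positive loop gains and unitary similarities once the angles may depend on the gain of a single factor. With the loop gain fixed, and in dimension at least three, the optimally scaled gain/phase margin equals the worst-case smallest singular value of the return difference and is given by a semidefinite program. These results yield exact robust stability conditions for nominally stable cyclic loops of semi-stable systems, under a full-rank assumption on the imaginary axis.

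## I. Introduction

In a scalar feedback loop, gains multiply and phases add, however many blocks the loop contains. For matrix blocks, the first rule survives as an inequality between largest singular values. The second calls for an interval $\Xi(A)$ with the product eigen-phase bound

$$\angle\lambda(A_m\cdots A_1)\in\Xi(A_1)+\cdots+\Xi(A_m)\pmod{2\pi},\tag{1}$$

and the known choices depend on $m$. The principal phase [2] works for $m=1$, and the sectorial phase [3], [4] works for $m=2$. The segmental phase of Chen, Chen, Zhao, Chen and Qiu [1] works for every $m$. On sectorial matrices the three intervals are nested, which [1] interprets as a trade-off between the length of the interval and the number of factors allowed.

This list jumps from two factors to arbitrarily many. What is the right phase for a loop of three blocks, or of seven? A related question concerns the angular scaling proposed in [1], which reduces conservatism by tilting the segment assigned to each block. How much conservatism remains after the best tilt?

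Two lines of recent work are closest to these questions. The first treats two blocks. Separation of Davis–Wielandt shells characterizes invertibility of $I+A_2U^*A_1U$ for all unitary $U$; see [7, Lem. 1] and the earlier works [9], [10]. Zhang, Yang, Ringh and Qiu [6] show that a suitably rotated scaled relative graph (SRG) detects this separation.

The second line treats many blocks. Ponomarev [8] enlarges the sum of sectorial phases by a correction built from Crawford numbers. Yang, Chen and Qiu [5] prove a sufficient condition using products of rotated SRGs, and obtain converses for uncertainty sets specified by gain and phase bounds. For prescribed matrices, they leave the optimal choice of the rotation angles open [5, Rem. 5].

We ask for conditions that are exact for $m$ prescribed blocks, each known up to a unitary change of frame. All the descriptions just mentioned are unitarily invariant. An exact condition therefore cannot be improved by any test that uses only these descriptions of the individual blocks. Our contributions, for invertible matrices, are as follows.

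1. We define the $p$-phase of a sectorial matrix with small enough segmental phase, and prove a Hölder-type bound together with a condition for equality (Theorem 1). The choice $p=m$ gives the shortest phase for $m$ factors, on the matrices whose segmental phase is shorter than $2\pi/m$ (Theorem 2).
2. For arbitrary positive loop gain, we show that angular scaling can lose information on at most one factor. We repair this loss, and give conditions under which the original test of [1] is already necessary (Theorem 3).
3. For fixed loop gain, we solve the angle optimization of [5], for SRGs with their arcs filled in, by a semidefinite program. In dimension at least three, its value is the exact worst-case margin (Theorem 4).

The sufficiency arguments rest on the spherical triangle inequality, as in [11], [1] and [5]. The new content lies in the optimal form of the bounds and in the converses. These use several ideas from elsewhere. Lemma 1 is a complex counterpart of the cycle conditions of Barrett, Johnson and Tarazaga [12], and its reduction to three dimensions is familiar from matrix completion [13]. Regular polygons like those in Theorem 2 occur in the description of Bargmann invariants [14], [15]. The separation argument for Theorem 4 follows the usual pattern of lossless S-procedures [16].

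Section II states the problems. Section III develops the $p$-phase, and Section IV studies angular scaling. Section V gives the stability theorems, and Section VI concludes. The longer proofs are in the appendices.

*Notation:* Throughout, $m,n\ge2$, and $A,A_1,\dots,A_m\in\mathbb C^{n\times n}$ are invertible. The closed unit disk is $\bar{\mathbb D}$, the Euclidean norm is $|\cdot|$, and the extreme singular values are $\underline\sigma$ and $\overline\sigma$. Sums and products of sets are taken elementwise. For $J\subset\mathbb R$, we write $\exp(jJ)=\{e^{j\alpha}:\alpha\in J\}$.

## II. Problem Formulation

The normalized numerical range of $A$, and its slice at a gain $\rho\in[\underline\sigma(A),\overline\sigma(A)]$, are

$$\mathcal N(A)=\Big\{\frac{x^*Ax}{|Ax|}:|x|=1\Big\},\qquad \mathcal N_\rho(A)=\Big\{\frac{x^*Ax}{\rho}:|x|=1,\ |Ax|=\rho\Big\}.$$

The set $\mathcal N(A)\subset\bar{\mathbb D}$ is compact and connected, and contains $\lambda/|\lambda|$ for every eigenvalue $\lambda$. For a nonempty compact $K\subset\bar{\mathbb D}$ and $\gamma\in\mathbb R$, put

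$$\theta_K(\gamma)=\max_{z\in K}\arccos\operatorname{Re}(e^{-j\gamma}z),\qquad \Psi_\gamma(K)=[\gamma-\theta_K(\gamma),\ \gamma+\theta_K(\gamma)].$$

Both are unchanged when $K$ is replaced by its convex hull, and $\theta_K$ is 1-Lipschitz. For $K=\mathcal N(A)$ we write $\theta_A$ and $\Psi_\gamma(A)$. The latter is the $\gamma$-segmental phase of [1].

The phase radius is $r(A)=\min_\gamma\theta_A(\gamma)$. A minimizer $\gamma^\star\in[-\pi,\pi)$ gives the segmental phase $\Psi(A)=\Psi_{\gamma^\star}(A)$. The matrix is sectorial if $r(A)<\pi/2$, and then $\gamma^\star$ is unique [1, Prop. 1]. In that case we take $\angle z\in(\gamma^\star-\pi/2,\gamma^\star+\pi/2)$ for $z\in\mathcal N(A)$. The range of these arguments is the sectorial phase $\Phi(A)$.

For a tuple $U=(U_1,\dots,U_m)$ of unitary matrices, called *frames*, let

$$A_U=(U_m^*A_mU_m)\cdots(U_1^*A_1U_1),$$

$$\mathcal E(A_1,\dots,A_m)=\{\lambda/|\lambda|:\lambda\text{ is an eigenvalue of }A_U\text{ for some }U\}.$$

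Thus $I+cA_U$ is invertible for all $c>0$ and all $U$ exactly when $-1\notin\mathcal E(A_1,\dots,A_m)$. By [1, Th. 5], it suffices that

$$\sum_{k=1}^m\Psi_{\gamma_k}(A_k)\subset(-\pi,\pi)\quad\text{for some }\gamma_1,\dots,\gamma_m\in\mathbb R.\tag{2}$$

**Definition 1.** Let $\mathcal M$ be a set of invertible $n\times n$ matrices closed under unitary similarity. An *$m$-factor phase* on $\mathcal M$ assigns to each $A\in\mathcal M$ a compact interval $\Xi(A)$ such that:

- $\Xi$ is invariant under unitary similarity;
- $\Xi(A)$ contains an argument of each eigenvalue of $A$;
- (1) holds for all $A_1,\dots,A_m\in\mathcal M$ and every eigenvalue of their product.

**Problem 1 (Shortest phase).** Find the shortest $m$-factor phase.

**Problem 2 (Exact scaling).** Determine how far (2) is from being necessary. Find exact conditions for robustness to frames, with the loop gain either arbitrary or fixed.

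## III. The $p$-Phase of a Matrix

### A. Definition of the $p$-Phase

The sectorial phase records only the argument of each point of $\mathcal N(A)$. We add an allowance that grows as the point moves inward from the unit circle. For $p\ge2$ and $t\in(0,1]$ with $t\ge\cos(\pi/p)$, let

$$\delta_p(t)=\frac\pi p-\arccos\frac{\cos(\pi/p)}{t}.$$

**Definition 2.** Let $2\le p<\infty$, and let $A$ be sectorial with $r(A)\le\pi/p$. The *$p$-phase* of $A$ is $\Psi^{(p)}(A)=[\underline\psi^{(p)}(A),\overline\psi^{(p)}(A)]$, where

$$\underline\psi^{(p)}(A)=\min_{z\in\mathcal N(A)}\big(\angle z-\delta_p(|z|)\big),\qquad \overline\psi^{(p)}(A)=\max_{z\in\mathcal N(A)}\big(\angle z+\delta_p(|z|)\big).$$

This is well defined because $|z|\ge\cos r(A)$ on $\mathcal N(A)$. Graphically, one slides a segment of arc length $2\pi/p$ through all positions in which it covers $\mathcal N(A)$. The $p$-phase is the part common to all its arcs, as the next result shows.

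**Proposition 1.** Let $A$ and $p$ be as in Definition 2, and put

$$\Gamma_p(A)=\big[\overline\psi^{(p)}(A)-\pi/p,\ \underline\psi^{(p)}(A)+\pi/p\big].$$

(i) We have $\gamma^\star\in\Gamma_p(A)\subset(\gamma^\star-\pi,\gamma^\star+\pi)$. For $|\gamma-\gamma^\star|\le\pi$, the inequality $\theta_A(\gamma)\le\pi/p$ holds if and only if $\gamma\in\Gamma_p(A)$. It is strict if and only if $\gamma$ is an interior point.

(ii) The interval $\Psi^{(p)}(A)$ is nondecreasing in $p$, and $\Psi^{(2)}(A)=\Phi(A)$. If $r(A)>0$, then $\Psi^{(\pi/r(A))}(A)=\Psi(A)$.

*Proof.* For $|\gamma-\gamma^\star|\le\pi$ and $z\in\mathcal N(A)$, we have $|\gamma-\angle z|<3\pi/2$. Hence $\operatorname{Re}(e^{-j\gamma}z)\ge\cos(\pi/p)$ is equivalent to

$$|\gamma-\angle z|\le\pi/p-\delta_p(|z|),$$

and likewise for the strict inequalities. The right side is at most $\pi/2$. Intersecting these intervals over the compact set $\mathcal N(A)$ gives (i).

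For (ii), note that $\delta_2=0$. The derivative of $u-\arccos((\cos u)/t)$ in $u$ is $1-\sin u/\sqrt{t^2-\cos^2u}\le0$, so $\delta_p(t)$ is nondecreasing in $p$. When $\pi/p=r(A)$, part (i) and the uniqueness of $\gamma^\star$ give $\Gamma_p(A)=\{\gamma^\star\}$, which is the last claim. ∎

**Example 1.** Let $D$ be positive definite with condition number $\kappa$. Then $\mathcal N(D)=[2\sqrt\kappa/(\kappa+1),1]$ [1, Ex. 1]. Whenever $r(D)\le\pi/p$,

$$\overline\psi^{(p)}(D)=-\underline\psi^{(p)}(D)=\frac\pi p-\arccos\Big(\frac{\kappa+1}{2\sqrt\kappa}\cos\frac\pi p\Big).$$

For $\kappa=3$, the upper endpoint is $0$ at $p=2$, about $5.26^\circ$ at $p=3$, and the segmental value $30^\circ$ at $p=6$.

Call $(p_1,\dots,p_m)$ *admissible* for sectorial $A_1,\dots,A_m$ if $2\le p_k<\infty$, $r(A_k)\le\pi/p_k$ and $\sum_k1/p_k=1$.

**Theorem 1.** Let $A_1,\dots,A_m$ be sectorial.

(i) For every admissible tuple,

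$$\mathcal E(A_1,\dots,A_m)\subset\exp\Big(j\sum_{k=1}^m\Psi^{(p_k)}(A_k)\Big).$$

(ii) Suppose that an admissible tuple with all $p_k>2$ minimizes $\alpha=\sum_k\overline\psi^{(p_k)}(A_k)$ among admissible tuples. Then $e^{j\alpha}\in\mathcal E(A_1,\dots,A_m)$. The corresponding statement holds for a maximizer of the lower endpoint.

*Proof.* See Appendix B. ∎

For $m=2$ the only possible tuple is $(2,2)$, and (i) is the sectorial bound of [3]. That bound is thus the Cauchy–Schwarz case of a Hölder inequality. In (ii), the condition $p_k>2$ is automatic if $\sum_{i\ne k}r(A_i)>\pi/2$.

### B. Comparison with Other Phase Definitions

Let $\mathcal M_m$ be the set of invertible matrices with $r(A)<\pi/m$. The following theorem answers Problem 1.

**Theorem 2.**

(i) A unimodular $\zeta$ belongs to $\mathcal E(A,\dots,A)$, with $m$ copies of $A$, if and only if $\mathcal N(A)$ meets the filled regular polygon $\operatorname{conv}\{\eta:\eta^m=\zeta\}$. Consequently, $\mathcal E(A,\dots,A)$ equals $\exp(jm\Psi^{(m)}(A))$ for $A\in\mathcal M_m$, and is the whole unit circle otherwise.

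(ii) $\Psi^{(m)}$ is an $m$-factor phase on $\mathcal M_m$, and its intervals are shorter than $2\pi/m$.

(iii) If $\Xi$ is any $m$-factor phase and $\Xi(A)$ is shorter than $2\pi/m$, then $A\in\mathcal M_m$ and $\Psi^{(m)}(A)\subset\Xi(A)$ modulo $2\pi$.

*Proof.* See Appendix B. ∎

In particular, no $m$-factor phase is shorter than $\Psi^{(m)}$ at any matrix of $\mathcal M_m$. The improvement over the segmental phase comes from restricting the domain, and the next result shows that some restriction is unavoidable.

**Proposition 2.** Let $m\ge3$, and let $\Xi$ be an $m$-factor phase on all invertible $n\times n$ matrices. Suppose that $\Xi(B)=\Phi(B)$ for every sectorial unitary $B$. Then $\Xi(A)\supset\Psi_\gamma(A)$ for every $A$, where $\gamma$ is the midpoint of $\Xi(A)$. Hence $\Xi(A)$ is at least as long as the segmental phase.

*Proof.* See Appendix B. ∎

## IV. Angular Scaling: Exact Conditions

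The matrices in this section need not be sectorial.

### A. Arbitrary Loop Gain

Condition (2) sees each $\mathcal N(A_k)$ only through its convex hull, so one might expect a loss at every factor. In fact, all the ranges but one can be replaced by their convex hulls without loss.

**Theorem 3.** The following statements are equivalent.

(i) $I+cA_U$ is invertible for all $c>0$ and all frames $U$.

(ii) There is an index $k$ such that, for each $\rho\in[\underline\sigma(A_k),\overline\sigma(A_k)]$, some $\gamma_1,\dots,\gamma_m\in\mathbb R$ satisfy

$$\Psi_{\gamma_k}(\mathcal N_\rho(A_k))+\sum_{i\ne k}\Psi_{\gamma_i}(A_i)\subset(-\pi,\pi).\tag{3}$$

Moreover, (i) is equivalent to (2) itself if every index $k$ has at least one of these properties:

- (a) $\mathcal N(A_k)$ is convex;
- (b) $\sum_{i\ne k}r(A_i)\ge\pi/2$;
- (c) $A_k$ is a scalar multiple of $A_i$ for some $i\ne k$.

*Proof.* See Appendix C. ∎

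Property (a) holds, for instance, for scalar multiples of unitary or positive definite matrices. In general, the dependence on $\rho$ cannot be removed.

**Example 2.** Let $A_1=\operatorname{diag}(e^{j5\pi/6},9e^{-j5\pi/6})$ and $A_2=\operatorname{diag}(1,4)$, so that $\mathcal N(A_2)=[4/5,1]$. By Lemma 2 of Appendix A, statement (i) holds exactly when $\mathcal N(A_1)$ misses $[-1,-4/5]$. The only real point of $\mathcal N(A_1)$ is $-3\sqrt3/10$, so (i) holds. However, $\operatorname{conv}\mathcal N(A_1)$ contains $-\sqrt3/2$, so (2) fails by Lemma 1. Adding identity factors gives an example for every $m$.

### B. Fixed Loop Gain

When the loop gain is known, gain information should be retained. Define

$$\mathcal G_\gamma(A)=\{\rho e^{j\alpha}:\underline\sigma(A)\le\rho\le\overline\sigma(A),\ \alpha\in\Psi_\gamma(\mathcal N_\rho(A))\}.$$

This is the $\gamma$-symmetric SRG of [5] with its arcs across the ray $e^{j\gamma}\mathbb R_+$ filled in. For these sets, the problem in [5, Rem. 5] is to maximize

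$$d(\gamma_1,\dots,\gamma_m)=\operatorname{dist}\Big(-1,\ \prod_{k=1}^m\mathcal G_{\gamma_k}(A_k)\Big).$$

For $a_k,b_k\in\mathbb R$ and $h_k\in\mathbb C$, put

$$q_k(x,y)=a_k|x|^2+b_k|y|^2+\operatorname{Re}(\bar h_k\,x^*y).$$

Let $\tau^\star$ be the supremum of $\tau$ subject to

$$q_k(x,A_kx)\ge0\quad\text{for all }x\in\mathbb C^n,\ k=1,\dots,m,\tag{4}$$

$$\tau|\xi_0|^2+\sum_{k=1}^mq_k(\xi_{k-1},\xi_k)\le|\xi_0+\xi_m|^2\quad\text{for all }\xi_0,\dots,\xi_m\in\mathbb C.\tag{5}$$

This is a semidefinite program in $4m+1$ real variables, with $m$ constraints of size $n$ and one of size $m+1$. The zero point is feasible, so $\tau^\star\ge0$.

**Theorem 4.** We have

$$\sqrt{\tau^\star}=\sup_{\gamma_1,\dots,\gamma_m}d(\gamma_1,\dots,\gamma_m)\le\min_U\underline\sigma(I+A_U),$$

with equality when $n\ge3$. Every feasible point of (4)–(5) satisfies $d(\angle h_1,\dots,\angle h_m)^2\ge\tau$, where $\angle0$ may be chosen freely.

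*Proof.* See Appendix C. ∎

For $n\ge3$, the rotated SRG product test is therefore necessary as well as sufficient for invertibility in all frames, for any number of factors. The restriction on $n$ is needed.

**Example 3.** Let $A_1=A_2=A_3=\left[\begin{smallmatrix}0&1\\1/2&0\end{smallmatrix}\right]$. Then $\overline\sigma(A_k)=1$ and $\mathcal N_1(A_k)=\{0\}$. Each $\mathcal G_\gamma(A_k)$ contains half of the unit circle, so $d\equiv0$. If $A_Ux=-x\ne0$, each factor must preserve the norm of its input, and hence map it to an orthogonal vector. This gives three mutually orthogonal nonzero vectors in $\mathbb C^2$, which is impossible. Thus $\min_U\underline\sigma(I+A_U)>0$.

## V. Main Results

Let $P_1,\dots,P_m$ be proper real-rational $n\times n$ systems. For constant frames $U$ and $c>0$, consider the negative feedback loop of the blocks $U_k^*P_kU_k$ with an additional gain $c$. Its return ratio is $cP_U$. The loop is *stable* if the interconnection of minimal realizations is well posed and has a Hurwitz state matrix. The *nominal* loop has $c=1$ and $U_k=I$.

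**Assumption 1.** No $P_k$ has a pole in the open right half-plane. At each point of $j\mathbb R\cup\{\infty\}$, the leading Laurent coefficient of each $P_k$ is invertible. No such point is a pole of one block and a zero of another.

These are the semi-stability, full-rank and no-cancellation assumptions of [1]. Let $\Omega\subset[0,\infty]$ be the finite set of frequencies at which some block has a pole or a zero. At all other frequencies, the matrices $P_k(j\omega)$ are invertible.

### A. A Sharp Cyclic Small Phase Theorem

**Theorem 5.** Let Assumption 1 hold, and suppose that either the nominal loop is stable or all the $P_k$ are stable. The loop is stable for all $c>0$ and all frames if and only if the matrices $A_k=P_k(j\omega)$ satisfy Theorem 3(ii) at every $\omega\in[0,\infty]\setminus\Omega$.

*Proof.* See Appendix D. ∎

The index and the angles may vary arbitrarily with frequency, and no uniqueness of phase centers is required. At frequencies where the last part of Theorem 3 applies, the condition reduces to (2).

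**Corollary 1.** Under the hypotheses of Theorem 5, the loop is stable for all $c>0$ and all frames if, at each $\omega\in[0,\infty]\setminus\Omega$, the blocks are sectorial and some admissible tuple satisfies

$$\sum_{k=1}^m\Psi^{(p_k)}(P_k(j\omega))\subset(-\pi,\pi)\pmod{2\pi}.$$

If $P_k=g_kP$ for scalar systems $g_k$ and a common $P$, then this condition with $p_k=m$ is also necessary.

*Proof.* Combine Theorems 3 and 5 with Theorem 1(i) for sufficiency, and with Theorem 2(i) for necessity. A scalar factor shifts both the eigenvalue arguments and the $p$-phase by its own argument. ∎

**Example 4.** Let $D=\operatorname{diag}(1,3)$, $P_2=P_3=D$, and $P_1(s)=\big(\frac{s+a}{s+1}\big)^2D$ with $a>1$. The scalar factor has maximal lag $2\arcsin\frac{a-1}{a+1}$. By Example 1 and Corollary 1, the loop is stable for all gains and frames if and only if

$$2\arcsin\frac{a-1}{a+1}<3\arccos\frac1{\sqrt3}.$$

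The threshold is $a\approx209.9$. The unscaled segmental condition [1, Th. 3] requires $a<3+2\sqrt2\approx5.83$. Adding the three sectorial phases would wrongly accept every $a$.

### B. A Sharp Mixed Gain/Phase Theorem

Let $\tau^\star(\omega)$ be the value of (4)–(5) for $A_k=P_k(j\omega)$.

**Theorem 6.** Let $n\ge3$, let Assumption 1 hold, and let the nominal loop be stable. The loop with $c=1$ is stable for all frames if and only if $\tau^\star(\omega)>0$ for every $\omega\in[0,\infty]\setminus\Omega$. In that case,

$$\sup_U\|(I+P_U)^{-1}\|_\infty=\sup_{\omega\in[0,\infty]\setminus\Omega}\tau^\star(\omega)^{-1/2}.$$

*Proof.* See Appendix D. ∎

**Remark 1.** Unitary frames produce systems with complex coefficients. Both theorems remain true if the perturbed blocks are instead the real systems $O_k^\top(I_2\otimes P_k)O_k$, with $O_k$ real orthogonal of size $2n$. This is also proved in Appendix D.

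## VI. Conclusions and Future Works

The sectorial and segmental phases are the two ends of one family, whose $m$-th member is the shortest phase for $m$ factors on $\mathcal M_m$. Angular scaling is exact for arbitrary loop gain once one factor is sliced by gain. Its gain/phase version is exact for fixed loop gain when $n\ge3$.

The exactness proved here concerns constant frames in a single loop. Real orthogonal frames without doubling, the exact fixed-gain margin for $n=2$, and controller synthesis with $p$-phases remain to be studied.

## Appendix A: Closed Chains of Vectors

The geodesic distance between unit vectors $x$ and $y$ is $\arccos\operatorname{Re}(x^*y)$. Given unit vectors $x_0,\dots,x_m$ and angles $\gamma_k$, put $\tilde x_k=e^{-j(\gamma_1+\cdots+\gamma_k)}x_k$. The triangle inequality for these vectors reads

$$\arccos\operatorname{Re}\big(e^{-j\sum_k\gamma_k}x_0^*x_m\big)\le\sum_{k=1}^m\arccos\operatorname{Re}\big(e^{-j\gamma_k}x_{k-1}^*x_k\big).\tag{6}$$

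For $|\zeta|=1$, let $\mathcal C_\zeta$ be the set of tuples $(x_0^*x_1,\dots,x_{m-1}^*x_m)$, where the $x_k$ are unit vectors of any common finite dimension and $x_m=\zeta x_0$.

**Lemma 1.**

(i) For any vectors $x_0,\dots,x_m$, there are $y_0,\dots,y_m\in\mathbb C^3$ such that $(y_0,y_{k-1},y_k)$ and $(x_0,x_{k-1},x_k)$ have the same Gram matrix for each $k$.

(ii) $\mathcal C_\zeta$ is compact and convex, and contains every unimodular tuple with product $\zeta$.

(iii) For nonempty compact convex sets $K_k\subset\bar{\mathbb D}$, the set $K_1\times\cdots\times K_m$ misses $\mathcal C_\zeta$ if and only if

$$\zeta\notin\exp\Big(j\sum_k\Psi_{\gamma_k}(K_k)\Big)\quad\text{for some }\gamma_1,\dots,\gamma_m.\tag{7}$$

The "if" part does not need convexity. Condition (7) is equivalent to the existence of angles with $e^{j\sum_k\gamma_k}=-\zeta$ and $\sum_k\theta_{K_k}(\gamma_k)<\pi$.

*Proof.* (i) Choose $y_0$ with $|y_0|=|x_0|$. Inductively, extend the isometry $x_0\mapsto y_0$, $x_{k-1}\mapsto y_{k-1}$ to an isometry from $\operatorname{span}\{x_0,x_{k-1},x_k\}$ into $\mathbb C^3$. Let $y_k$ be the image of $x_k$.

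(ii) Compactness follows from (i). The vectors $\sqrt t\,x_k\oplus\sqrt{1-t}\,x_k'$ give convexity, and scalar chains give the last claim.

(iii) The "if" part follows from (6). Conversely, strict separation gives $\mu_k\ge0$ and $\gamma_k\in\mathbb R$ with

$$\sum_k\mu_k\cos\theta_{K_k}(\gamma_k)>\max_{z\in\mathcal C_\zeta}\sum_k\mu_k\operatorname{Re}(e^{-j\gamma_k}z_k).$$

Suppose that $\zeta=e^{j\sum_k\alpha_k}$ with $\alpha_k\in\Psi_{\gamma_k}(K_k)$. Then $(e^{j\alpha_k})_k\in\mathcal C_\zeta$ and $\cos(\alpha_k-\gamma_k)\ge\cos\theta_{K_k}(\gamma_k)$, which contradicts this inequality. So (7) holds.

Finally, (7) means that $e^{j(\delta+\sum_k\gamma_k)}=-\zeta$ for some $\delta$ with $|\delta|+\sum_k\theta_{K_k}(\gamma_k)<\pi$. Add $\delta$ to $\gamma_1$ and use the Lipschitz property. ∎

Applying (iii) to singletons shows that $\mathcal C_\zeta$ is invariant under permutations of the coordinates. It is also invariant under multiplication of the coordinates by unimodular numbers with product one.

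**Lemma 2.** $\zeta\in\mathcal E(A_1,\dots,A_m)$ if and only if $\mathcal N(A_1)\times\cdots\times\mathcal N(A_m)$ meets $\mathcal C_\zeta$.

*Proof.* For necessity, pass an eigenvector of $A_U$ through the factors and normalize after each step.

Conversely, suppose first that a common point $z$ is realized by a chain in $\mathbb C^n$. Choose unit vectors $v_k$ with $v_k^*A_kv_k/|A_kv_k|=z_k$. The pairs $(x_{k-1},x_k)$ and $(v_k,A_kv_k/|A_kv_k|)$ have equal Gram matrices, so a unitary $U_k$ maps the first to the second. Then $U_k^*A_kU_kx_{k-1}=|A_kv_k|x_k$, and $A_Ux_0$ is a positive multiple of $\zeta x_0$. By Lemma 1(i), this settles $n\ge3$.

For $n=2$, consider the continuous function

$$V(z)=\min\Big\{\sum_k\arccos\operatorname{Re}(e^{-j\gamma_k}z_k):e^{j\sum_k\gamma_k}=-\zeta\Big\}.$$

By Lemma 1(iii), $\mathcal C_\zeta=\{z\in\bar{\mathbb D}^m:V(z)\ge\pi\}$. At a tuple of normalized eigenvalues we have $V\le\pi$, as is seen by taking $\gamma_k=\angle z_k$ for $k\ge2$. The Cartesian product of the ranges is connected, so it contains a point with $V=\pi$.

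Take a chain for this point, together with minimizing angles. The vectors $\tilde x_k$ form a broken geodesic of length $\pi$ from $\tilde x_0$ to $-\tilde x_0$. This path is minimizing, so it is half of a great circle. The chain therefore spans at most two complex dimensions, and the first case applies. ∎

**Lemma 3.** Let $w\in\mathcal C_\zeta$ and $t_1,\dots,t_m\in(0,1]$. If $\min_kt_k$ is attained at least twice, then $(t_1w_1,\dots,t_mw_m)\in\mathcal C_\zeta$.

*Proof.* We first show that any $q\ge2$ coordinates may be multiplied by a common $t\in(0,1]$. View the coordinates as the edges of a cycle, with vertices $0$ and $m$ identified. Deleting the chosen edges leaves $q$ components, and each deleted edge joins two different ones. Take orthonormal vectors $e_0,\dots,e_q$. At each vertex $k$ of the $l$-th component, replace $x_k$ by $x_k\otimes(\sqrt t\,e_0+\sqrt{1-t}\,e_l)$. This multiplies exactly the chosen coordinates by $t$.

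Now order the numbers as $t_{(1)}=t_{(2)}\le\cdots\le t_{(m)}$, and set $t_{(m+1)}=1$. For $q=2,\dots,m$, apply the first step to the coordinates of the $q$ smallest, with $t=t_{(q)}/t_{(q+1)}$. ∎

We use one external fact. The Davis–Wielandt shell

$$DW(A)=\{(x^*Ax,|Ax|^2):|x|=1\}$$

is convex for $n\ge3$. For $n=2$ it is an affine image of a 2-sphere, and so is either convex or the surface of a solid ellipsoid [17]. Its relation to $\mathcal N(A)$ is studied in [18]. We record the consequences that we need. Put

$$\mathcal S(A)=\operatorname{conv}\{(|x|^2,x^*Ax,|Ax|^2):|x||Ax|=1\}.$$

**Lemma 4.**

(i) $\mathcal N(I_2\otimes A)=\mathcal N(A)$, and $\mathcal N_\rho(I_2\otimes A)=\operatorname{conv}\mathcal N_\rho(A)\subset\mathcal N(A)$.

(ii) For $(a,w,b)\in\mathcal S(A)$, the number $t=(ab)^{-1/2}$ lies in $(0,1]$, and $tw\in\mathcal N(A)$. The coordinate $w$ ranges over $\operatorname{conv}\mathcal N(A)$, and each $w\in\mathcal N(A)$ occurs with $t=1$.

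*Proof.* We claim that $w/\sqrt b\in\mathcal N(A)$ whenever $(w,b)\in\operatorname{conv}DW(A)$. Only the case of a solid ellipsoid needs an argument. There, the curve $(sw,s^2b)$, $s\ge1$, reaches the surface, and $w/\sqrt b$ is constant along it.

Part (i) follows because $DW(I_2\otimes A)=\operatorname{conv}DW(A)$, and a plane section of a solid ellipsoid is the convex hull of the section of its surface.

For (ii), the set $\{a>0,\ ab\ge1\}$ is convex, so $t\le1$. Also $(w/a,b/a)\in\operatorname{conv}DW(A)$, so the claim gives $tw\in\mathcal N(A)$. The remaining statements follow from the definition of $\mathcal S(A)$. ∎

## Appendix B: Proofs for the $p$-Phase

*Proof of Theorem 1.* (i) Write $\sum_k\Psi^{(p_k)}(A_k)=[\alpha_-,\alpha_+]$. Then

$$\sum_k\Gamma_{p_k}(A_k)=[\alpha_+-\pi,\ \alpha_-+\pi].$$

A unimodular $\zeta\notin\exp(j[\alpha_-,\alpha_+])$ equals $-e^{jg}$ for some $g$ interior to this interval. Write $g=\sum_k\gamma_k$, where each $\gamma_k$ divides $\Gamma_{p_k}(A_k)$ in the same ratio as $g$ divides the sum. By Proposition 1, $\theta_{A_k}(\gamma_k)\le\pi/p_k$. The inequality is strict for every nondegenerate interval, and there is at least one. Thus $\sum_k\theta_{A_k}(\gamma_k)<\pi$, and Lemmas 1 and 2 give $\zeta\notin\mathcal E(A_1,\dots,A_m)$.

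(ii) Put $\vartheta_k=\pi/p_k\in(0,\pi/2)$ and $\gamma_k=\overline\psi^{(p_k)}(A_k)-\vartheta_k$. Proposition 1 gives $\theta_{A_k}(\gamma_k)=\vartheta_k$. The face of $\operatorname{conv}\mathcal N(A_k)$ on which $\operatorname{Re}(e^{-j\gamma_k}w)$ is smallest consists of the points

$$w_k(s)=e^{j\gamma_k}(\cos\vartheta_k-js\sin\vartheta_k),\qquad s\in[s_k^-,s_k^+]\subset[-1,1].$$

This face lies in $\mathcal N(A_k)$. Indeed, Lemma 4 gives $tw_k(s)\in\mathcal N(A_k)$ for some $t\in(0,1]$, and $t<1$ would contradict the minimality of $\cos\vartheta_k>0$. By the formula for the directional derivative of a support function, the left and right derivatives of $\theta_{A_k}$ at $\gamma_k$ are $s_k^-$ and $s_k^+$.

We claim that the intervals $[s_k^-,s_k^+]$ have a common point. Otherwise $s_k^+<s_i^-$ for some $k\ne i$. Increasing $\gamma_k$ and decreasing $\gamma_i$ by the same small amount then lowers $\sum_l\theta_{A_l}(\gamma_l)$ below $\pi$. Decreasing $\gamma_i$ slightly further gives angles $\gamma_l'$, arbitrarily close to $\gamma_l$, with

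$$\sum_l\gamma_l'<\sum_l\gamma_l,\qquad\sum_l\theta_{A_l}(\gamma_l')<\pi.$$

Choose numbers $\pi/p_l'\ge\theta_{A_l}(\gamma_l')$ with sum $\pi$. They are close to $\vartheta_l$, so the tuple $p'$ is admissible. Proposition 1 yields

$$\sum_l\overline\psi^{(p_l')}(A_l)\le\sum_l\gamma_l'+\pi<\alpha,$$

contrary to minimality. This proves the claim.

For a common point $s$,

$$w_k(s)=\frac{1-s}2e^{j(\gamma_k+\vartheta_k)}+\frac{1+s}2e^{j(\gamma_k-\vartheta_k)}.$$

Hence $(w_k(s))_k$ is a convex combination of two unimodular tuples, both with product $e^{j\alpha}$. Lemmas 1(ii) and 2 give $e^{j\alpha}\in\mathcal E(A_1,\dots,A_m)$. Complex conjugation gives the statement for the lower endpoint. ∎

*Proof of Theorem 2.* (i) If $z$ lies in the polygon, then $(z,\dots,z)\in\mathcal C_\zeta$ by Lemma 1(ii). So $\zeta\in\mathcal E(A,\dots,A)$ whenever $\mathcal N(A)$ meets the polygon.

The complement of the polygon in $\bar{\mathbb D}$ consists of the $m$ disjoint, relatively open sets

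$$\{z\in\bar{\mathbb D}:\operatorname{Re}(e^{-j\gamma}z)>\cos(\pi/m)\},\qquad e^{jm\gamma}=-\zeta.$$

If the connected set $\mathcal N(A)$ misses the polygon, it lies in one of them. Then $m\theta_A(\gamma)<\pi$, and Lemmas 1 and 2 exclude $\zeta$.

The excluded points are therefore exactly the numbers $-e^{jm\gamma}$ with $\theta_A(\gamma)<\pi/m$. There are none if $A\notin\mathcal M_m$. Otherwise, by Proposition 1, their arguments fill the nonempty open interval

$$\big(m\overline\psi^{(m)}(A),\ m\underline\psi^{(m)}(A)+2\pi\big),$$

whose length is at most $2\pi$. Taking complements finishes (i).

(ii) The nonemptiness just noted gives the length bound. The properties in Definition 1 follow from the unitary invariance of $\mathcal N(A)$, the inclusion $\Phi(A)\subset\Psi^{(m)}(A)$, and Theorem 1(i).

(iii) By Definition 1, the proper arc $\exp(jm\Xi(A))$ contains $\mathcal E(A,\dots,A)$. By (i), $A\in\mathcal M_m$ and $\Psi^{(m)}(A)+2\pi l/m\subset\Xi(A)$ for some integer $l$. Take an eigenvalue argument $\phi\in\Psi^{(m)}(A)$. Then $\Xi(A)$ contains both $\phi+2\pi l/m$ and $\phi+2\pi l'$ for some integer $l'$. Its length is less than $2\pi/m$, so $l=ml'$. ∎

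*Proof of Proposition 2.* Write $\Xi(A)=[\gamma-\xi,\gamma+\xi]$, and suppose that $\vartheta=\theta_A(\gamma)>\xi$. A point of $\mathcal N(A)$ attaining $\vartheta$ has the form

$$z=e^{j\gamma}\big(te^{j\vartheta}+(1-t)e^{-j\vartheta}\big),\qquad t\in[0,1].$$

Let $\beta=(\pi-\vartheta)/(m-1)<\pi/2$ and $B=\operatorname{diag}(e^{j\beta},e^{-j\beta},1,\dots,1)$. Then $w=te^{j\beta}+(1-t)e^{-j\beta}$ belongs to $\mathcal N(B)$. The tuple $(z,w,\dots,w)$ is a convex combination of two unimodular tuples with product $-e^{j\gamma}$. Hence $-e^{j\gamma}\in\mathcal E(A,B,\dots,B)$. But $\Xi(B)=[-\beta,\beta]$, so $\Xi(A)+(m-1)\Xi(B)\subset(\gamma-\pi,\gamma+\pi)$. This contradicts (1). ∎

## Appendix C: Proofs for Angular Scaling

*Proof of Theorem 3.* The slices $\mathcal N_\rho(A_k)$ cover $\mathcal N(A_k)$, so (ii) implies (i) by Lemmas 1 and 2. Also, (2) implies (ii).

Assume (i), and consider the convex set

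$$\mathcal Y=\big\{((a_i,w_i,b_i))_{i=1}^m:(a_i,w_i,b_i)\in\mathcal S(A_i),\ (w_1,\dots,w_m)\in\mathcal C_{-1}\big\}.$$

If $\mathcal Y$ is empty, apply Lemma 1(iii) to the sets $\operatorname{conv}\mathcal N(A_i)$. After adding a multiple of $2\pi$ to $\gamma_1$, we obtain (2), and there is nothing more to prove. So let $\mathcal Y$ be nonempty.

*Step 1: Selecting the index.* The functions $t_i=(a_ib_i)^{-1/2}$ are continuous on $\mathcal Y$, and $t_iw_i\in\mathcal N(A_i)$ by Lemma 4. If $\min_it_i$ were attained twice at some point, Lemma 3 would give $(t_iw_i)_i\in\mathcal C_{-1}$. By Lemma 2, this contradicts (i). The minimizing index is therefore unique at every point, and hence locally constant. Since $\mathcal Y$ is connected, there is one index $k$ with

$$t_k<t_i\le1\quad\text{on }\mathcal Y,\quad\text{for all }i\ne k.\tag{8}$$

*Step 2: Separation.* Every point of $\mathcal N(A_k)$ has a representation with $t_k=1$. Thus (8) implies that

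$$\text{no }w\in\mathcal C_{-1}\text{ has }w_k\in\mathcal N(A_k)\text{ and }w_i\in\operatorname{conv}\mathcal N(A_i)\text{ for all }i\ne k.\tag{9}$$

By Lemma 4, $\operatorname{conv}\mathcal N_\rho(A_k)\subset\mathcal N(A_k)$. Applying Lemma 1(iii) to this set and the other convex hulls gives (3). This proves (ii).

*Step 3: The last assertion.* It suffices to show that the index $k$ has none of the properties (a)–(c). Under the stated hypothesis $\mathcal Y$ must then be empty, so that (2) holds. Fix a point of $\mathcal Y$, with middle coordinates $w$.

If (a) holds, then $w$ contradicts (9).

Suppose that (b) holds. Take $K_k=\{0\}$ and $K_i=\operatorname{conv}\mathcal N(A_i)$ for $i\ne k$. Every interval $\sum_i\Psi_{\gamma_i}(K_i)$ has length at least $\pi+2\sum_{i\ne k}r(A_i)\ge2\pi$. By Lemma 1(iii), there is $w'\in\mathcal C_{-1}$ with $w_i'\in K_i$ for all $i$. The convex combination $t_kw+(1-t_k)w'$ has $k$-th coordinate $t_kw_k\in\mathcal N(A_k)$, and so contradicts (9).

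Suppose that (c) holds, say $A_i=\nu A_k$. The map

$$T(a,w,b)=\big(a/|\nu|,\ \nu w/|\nu|,\ |\nu|b\big)$$

is a bijection from $\mathcal S(A_k)$ to $\mathcal S(A_i)$ that preserves $ab$. Exchange the $k$-th and $i$-th triples by means of $T$ and $T^{-1}$. By the symmetries noted after Lemma 1, the result lies in $\mathcal Y$. It has $t_k$ and $t_i$ exchanged, which contradicts (8). ∎

*Proof of Theorem 4.* Write $d^\star=\sup d$ and $\sigma^\star=\min_U\underline\sigma(I+A_U)$.

*Step 1: $\sqrt{\tau^\star}\le d^\star$.* Take a feasible point and put $\gamma_k=\angle h_k$. Let $s_k=\rho_ke^{j\alpha_k}\in\mathcal G_{\gamma_k}(A_k)$. By definition, there is a unit vector $v$ with $|A_kv|=\rho_k$ and

$$\operatorname{Re}(e^{-j\gamma_k}v^*A_kv)\le\rho_k\cos(\alpha_k-\gamma_k).$$

Hence $q_k(1,s_k)\ge q_k(v,A_kv)\ge0$. Substituting $\xi_0=1$ and $\xi_k=s_k\xi_{k-1}$ in (5) gives $\tau\le|1+\prod_ks_k|^2$. This also proves the last assertion of the theorem.

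*Step 2: $d^\star\le\sigma^\star$.* Fix angles $\gamma_k$, frames $U$ and a unit vector $x_0$. Pass $x_0$ through the factors, obtaining gains $\rho_k$ and normalized vectors $x_k$. Put $\rho=\prod_k\rho_k$ and $J=\sum_k\Psi_{\gamma_k}(\mathcal N_{\rho_k}(A_k))$. By (6), $x_0^*x_m\in\operatorname{conv}\exp(jJ)$. So some $\alpha\in J$ has $\cos\alpha\le\operatorname{Re}(x_0^*x_m)$, and

$$|(I+A_U)x_0|^2=1+\rho^2+2\rho\operatorname{Re}(x_0^*x_m)\ge|1+\rho e^{j\alpha}|^2\ge d(\gamma_1,\dots,\gamma_m)^2.$$

*Step 3: $\sigma^\star\le\sqrt{\tau^\star}$ for $n\ge3$.* We may assume $\sigma^\star>0$. Let $0<\tau<(\sigma^\star)^2$. For vectors of any common dimension with $\sum_{k=0}^m|x_k|^2=1$, form the data

$$\Big(\big(|x_{k-1}|^2,\ x_{k-1}^*x_k,\ |x_k|^2\big)_{k=1}^m,\ \ \tau|x_0|^2-|x_0+x_m|^2\Big).$$

The set $\mathcal X$ of these data is convex, by taking direct sums. By Lemma 1(i), it is realized in $\mathbb C^3$ and is compact. The cones

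$$\mathcal D_k=\{(|v|^2,v^*A_kv,|A_kv|^2):v\in\mathbb C^n\}$$

are closed and convex, since they are generated by $\{1\}\times DW(A_k)$.

The set $\mathcal X$ misses $\mathcal D_1\times\cdots\times\mathcal D_m\times[0,\infty)$. Indeed, a common point could be realized in $\mathbb C^n$. Equality of Gram matrices would then give unitaries with $x_k=U_k^*A_kU_kx_{k-1}$. This forces $x_0\ne0$ and $|(I+A_U)x_0|^2\le\tau|x_0|^2$, contrary to the choice of $\tau$.

Strict separation now gives forms $q_k$ satisfying (4), and $\eta\ge0$, such that

$$\sum_kq_k(x_{k-1},x_k)+\eta\big(\tau|x_0|^2-|x_0+x_m|^2\big)<0$$

for all normalized tuples of vectors. By compactness we may increase $\eta$ slightly, so assume $\eta>0$. Dividing by $\eta$ and restricting to scalars gives (5). Thus $\tau\le\tau^\star$.

*Step 4: The case $n=2$.* Replacing each $A_k$ by $I_2\otimes A_k$ does not change (4). By Lemma 4(i), it does not change $\mathcal G_\gamma(A_k)$ either. Steps 1–3 in dimension four therefore give $\sqrt{\tau^\star}=d^\star$. ∎

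## Appendix D: Proofs of the Stability Theorems

*Proof of Theorems 5 and 6.* Let $\chi_k$ be the characteristic polynomial of a minimal realization of $P_k$, and let $N=\sum_k\deg\chi_k$. By the standard determinant formula [19, Ch. 5], the loop is stable exactly when the polynomial

$$\chi_{c,U}(s)=\det(I+cP_U(s))\prod_k\chi_k(s)$$

has degree $N$ and all its roots lie in the open left half-plane. Its coefficient of $s^N$ is $\det(I+cP_U(\infty))$, and all its coefficients are continuous in $(c,U)$.

The poles and zeros on the axis cause no difficulty. At a zero of some block, including one at infinity, $P_U=0$ and no block has a pole. At a pole $j\omega_0$, let $l_k\ge0$ be its order in $P_k$. The leading coefficients are invertible, so $\chi_k$ vanishes there to order exactly $nl_k$, while $\det(I+cP_U)$ has a pole of order exactly $n\sum_kl_k$. Hence $\chi_{c,U}(j\omega_0)\ne0$.

Negative frequencies reduce to positive ones, because $\overline{P_U(j\omega)}=P_{\bar U}(-j\omega)$. It follows that, for a fixed $c$, all the polynomials $\chi_{c,U}$ have degree $N$ and no imaginary root if and only if

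$$\det(I+cP_U(j\omega))\ne0\quad\text{for all }U\text{ and all }\omega\in[0,\infty]\setminus\Omega.\tag{10}$$

Thus (10) is necessary for robust stability. Conversely, the unitary group and $(0,\infty)$ are connected. If (10) holds for every gain under consideration, the number of right half-plane roots is therefore constant over the family. This number is zero at the nominal loop or, when all blocks are stable and $c$ is arbitrary, at small $c$.

By Theorem 3, (10) for all $c>0$ is the condition in Theorem 5. By Theorem 4, (10) for $c=1$ and $n\ge3$ is the condition in Theorem 6. Theorem 4 also gives

$$\max_U\overline\sigma\big((I+P_U(j\omega))^{-1}\big)=\tau^\star(\omega)^{-1/2}.$$

Taking the supremum over frequency gives the norm formula. The finite set $\Omega$ may be omitted by continuity. ∎

*Proof of Remark 1.* By Lemma 4(i) and the form of (4), the conditions of both theorems and the value $\tau^\star$ are unchanged when $P_k$ is replaced by $I_2\otimes P_k$. Real orthogonal matrices are unitary, so sufficiency and the upper bound on the norm follow.

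Conversely, given $U_k=X_k+jY_k$ with $X_k,Y_k$ real, put

$$O_k=\begin{bmatrix}X_k&-Y_k\\Y_k&X_k\end{bmatrix},\qquad W=\frac1{\sqrt2}\begin{bmatrix}I&jI\\I&-jI\end{bmatrix}.$$

The unitary $W$ commutes with $I_2\otimes P_k$, and $WO_kW^*=\operatorname{diag}(U_k,\bar U_k)$. The real loop is thus unitarily equivalent to the direct sum of the loops with frames $U$ and $\bar U$. This gives necessity and the lower bound on the norm. ∎
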